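# Private DNA Sequencing: How Tight Is the Geometric Noise Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A genotype $X\sim\mathrm{Ber}(p)$ can be concealed from a sequencing laboratory by pooling the sample with those of $K$ independent individuals. Mazooji, Dong and Shomorony proved that, for any mixing proportions, an exact measurement of the pool leaks at least as much information about $X$ as a certain geometric noise channel. They found numerically that this bound is close to the optimum. We strengthen the bound and prove matching upper bounds for $p\le0.31$. For every $0<p<1/2$, and $K$ large in terms of $p$, the least leakage exceeds the geometric bound by a factor of at least $1+c\log\frac1{1-2p}$, where $c>0$ is absolute. This factor is unbounded as $p$ approaches $1/2$. For $p\le0.31$, the ratio of the least leakage to the geometric bound is at most an absolute constant for all $K$, and is $1+\Theta(p)$ for large $K$. The ratio tends to one as $p\to0$, uniformly in $K$.

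## I. Introduction

A laboratory that sequences a person's DNA learns the result before its customer does. Protection applied to the data afterwards cannot prevent this, so any privacy from the laboratory has to be built into the physical sample.

Gholami, Maddah-Ali and Motahari [2], [3] suggested pooling for this purpose. Alice combines her sample with samples from $K$ noise individuals, whose genotypes she knows and the laboratory does not. When the measurement comes back, she subtracts their contribution.

Mazooji, Dong and Shomorony [1] asked which proportions protect Alice best at one biallelic site. In their model, her allele $X$ and the noise alleles $Z_1,\dots,Z_K$ are independent $\mathrm{Ber}(p)$ variables, with $0<p\le1/2$. The laboratory knows the proportions $\alpha_i$ and observes $Y=\alpha_0X+Z_\alpha$, where $Z_\alpha=\sum_{i=1}^K\alpha_iZ_i$. The least possible leakage is
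$$I^*(K,p)=\inf_{\alpha\in\mathbb R^{K+1},\ \alpha>0}I(X;\alpha_0X+Z_\alpha).$$
The main theorem of [1] states that
$$I^*(K,p)\ \ge\ I_G(K,p):=I(X;X+G),\tag{1}$$
where $G$ is independent of $X$ and geometric on $\{0,1,\dots\}$, with $\Pr(G=0)=(1-p)^K$. The evidence in [1] that (1) is nearly tight is a numerical comparison with a greedy scheme.

We improve (1) by using the arithmetic structure of $Z_\alpha$. For $p<1/2$ and all sufficiently large $K$, we show that
$$I^*(K,p)\ \ge\ \Big(1+c\log\frac1{1-2p}\Big)I_G(K,p).$$
We then construct mixtures showing that, for $p\le0.31$, this is best possible up to the value of $c$. For larger $p$ our mixtures still have exponentially small leakage, but we do not determine the optimal exponent between $p=0.3119\ldots$ and $p=1/2$.

## II. Problem Setting and Preliminaries

Rescaling $Y$, we take $\alpha_0=1$ and call $\alpha_1,\dots,\alpha_K$ the *weights*. Let $q=1-p$ and $r=p/q$. We describe a scheme by
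$$F(x)=\prod_{i=1}^K(1+rx^{\alpha_i})=\sum_y f_yx^y,$$
where the exponents may be real. Thus $f_y=q^{-K}\Pr(Z_\alpha=y)$, $f_0=1$ and $F(1)=q^{-K}$. For $a,b\ge0$, put
$$\phi(a,b)=qa\log\frac a{qa+pb}+pb\log\frac b{qa+pb}.$$
This function is homogeneous of degree one, so
$$I(X;Y)=q^KJ(F),\qquad J(F)=\sum_y\ell_y(F),\qquad \ell_y(F)=\phi(f_y,f_{y-1}).$$
For every scheme, the term $y=0$ equals $\phi_0:=q\log(1/q)\in[pq,p]$.

We use four elementary facts. First,
$$\frac{pq}2\,\frac{(a-b)^2}{\max(a,b)}\ \le\ \phi(a,b)\ \le\ pq\,\frac{(a-b)^2}{qa+pb}.\tag{2}$$
The left inequality is Taylor's theorem for $t\log t$, and the right one follows from $\log t\le t-1$.

Second, $\phi$ is subadditive by the log-sum inequality. If $P$ has nonnegative coefficients and $z>0$, it follows that
$$\sum_y\ell_y(FP)z^y\le P(z)\sum_y\ell_y(F)z^y.\tag{3}$$
Taking $z=1$ shows that $I^*(K,p)$ is nonincreasing in $K$.

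Third, geometric noise corresponds to $F=1/(1-\rho x)$ with $\rho=1-q^K$. Hence, by (2),
$$\phi_0\ \le\ q^{-K}I_G=\phi_0+\frac{\phi(\rho,1)}{1-\rho}\ \le\ \phi_0+\frac{pq^{K+1}}{1-q^{K+1}}.\tag{4}$$
Under geometric noise, all positive outputs give the same posterior for $X$. Also, the joint law of $X$ and $\mathbf 1\{Y>0\}$ depends on the noise only through its mass at zero. Every scheme therefore satisfies
$$I_G=I(X;\mathbf 1\{Y>0\}).\tag{5}$$
So (1) counts exactly the information in whether the pool contains the minor allele at all.

Fourth, for integer weights let
$$D(F)=\sum_{j\ge1}(f_j-f_{j-1})^2=\|(1-x)F\|_2^2-1.$$
For integers $j\ge s\ge0$, Cauchy–Schwarz gives $|f_j-f_s|^2\le(j-s)D(F)$. Thus
$$f_j\ge f_s/2\qquad\text{for }s\le j\le s+\frac{f_s^2}{4D(F)}.\tag{6}$$

**Notation:** Logarithms are natural, $H(\cdot)$ is binary entropy, and $0/0=0$. We write $[K]=\{1,\dots,K\}$ and $\alpha(S)=\sum_{i\in S}\alpha_i$. Norms of power series are norms of their coefficient sequences, so $\|PQ\|_2\le\|P\|_1\|Q\|_2$. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. The constants $c_B,C_B$ depend only on $B$.

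## III. Main Results

Our first theorem strengthens (1). It holds for arbitrary real mixing proportions.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, if $0<p<1/2$ and*
$$K\ge C\Big(\frac{\log(1/p)}p+\frac1{1-2p}\Big),$$
*then*
$$I^*(K,p)\ \ge\ \Big(1+c\log\frac1{1-2p}\Big)I_G(K,p).$$

In particular, $I^*/I_G$ is unbounded over all $K$ and $p$. This cannot be seen at $p=1/2$ itself. There $I^*=2^{-K}\log2$ by [1], and (4) shows that the ratio tends to $2$ as $K\to\infty$.

For $p\le0.31$, the logarithm in Theorem 1 has order $p$. The next theorem shows that this is the true order of the relative gap.

**Theorem 2.** *There is an absolute constant $C$ such that:*

*(a) $I^*(K,p)\le C\,I_G(K,p)$ for all $K\ge1$ and $0<p\le0.31$;*

*(b) $\limsup_{K\to\infty}I^*(K,p)/I_G(K,p)\le1+Cp$ for all $0<p\le0.31$;*

*(c) $\sup_{K\ge1}I^*(K,p)/I_G(K,p)\to1$ as $p\to0$.*

One of the schemes behind Theorem 2 applies at every allele frequency.

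**Theorem 3.** *Let $0<p\le1/2$, and let $\gamma\in[q,1)$ satisfy $\gamma>(p^2+q^2)^{2/3}$. Then*
$$I^*(K,p)\le C(p,\gamma)\,\gamma^K\qquad\text{for all }K\ge1,$$
*where $C(p,\gamma)$ is locally bounded on this parameter set.*

The choice $\gamma=q$ is allowed exactly when $r^3+2r<1$, that is, when $p<p_0=0.3119\ldots$. For each such $p$ we obtain $I^*(K,p)=\Theta((1-p)^K)$. Since $p^2+q^2\le q$, every $\gamma\in(q^{2/3},1)$ is allowed for every $p$.

Finally, we record two simple complements to (1).

**Proposition 4.** *Let $K\ge1$ and $0<p\le1/2$.*

*(a) With $\theta=1-q^{K+1}-p^{K+1}$,*
$$I^*(K,p)\ \ge\ H(p)-\theta H\Big(\frac{p-p^{K+1}}\theta\Big)\ >\ I_G(K,p).$$

*(b) Suppose instead that $\alpha_0=1$ and the weights are drawn at random, independently of the alleles, and kept secret. Then some distribution of positive integer weights gives $I(X;X+Z_\alpha)=I_G(K,p)$.*

Part (b) shows that an improvement of (1) must use the fact that the weights are fixed. Our lower bound does so by showing that the coefficients of $F$ cannot stay nearly constant. For the upper bounds, we add weights at geometrically increasing scales, chosen to keep both $D(F)$ small and the coefficients large. By (2), the leakage contributed by each new scale is then small.

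## IV. Connection to Prior Work

The papers [2] and [3] analyze particular pooling designs, with equal proportions and with powers of two, respectively. The closest work is [1], which introduced the optimization problem and proved (1) by convex relaxation. It also showed that equal weights are optimal when $K$ is fixed and $p$ is small enough, and that powers of two are optimal at $p=1/2$. Proposition 4(a) is a small refinement of the argument in [1] that both extreme outputs reveal $X$. We know of no earlier determination of the order of $I^*(K,p)$ for a fixed $p\in(0,1/2)$.

Our upper bounds borrow an idea from the theory of Bernoulli convolutions: randomize the weights and average the squared Fourier transform. This method goes back to Kahane and Salem [4]. Peres, Simon and Solomyak [5, Theorem 2.3] used it to obtain square-integrable and continuous densities for random series, under conditions on the collision probability, which here is $p^2+q^2$. Lemma 6 is a discrete version of this method, combined with an inequality of Nash type [6]. Mutual information also requires lower bounds on the denominator in (2) and control of the tails, and these take up most of Section VI.

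We also use classical facts about the geometric distribution. Its compound Poisson representation suggests the weight multiplicities for small $p$. The reference series in Lemma 8 is the generating function for permutations without long cycles; see [7]. The factorization behind Proposition 4(b) underlies McKenzie's geometric autoregression [8], a discrete analogue of the model of Gaver and Lewis [9]. In differential privacy, geometric noise is generated from independent binary digits [10], but those digits have different biases, whereas all our coins have bias $p$.

## V. Proof of Theorem 1

Fix the weights, put $\epsilon=1-r=(1-2p)/q$, and define
$$\mathcal E=\sum_{y>0}\frac{(f_y-f_{y-1})^2}{\max(f_y,f_{y-1})}.$$
The same sum over all real $y$ equals $1+\mathcal E$. We will find an absolute $c_1>0$ such that
$$\mathcal E\ge c_1\log(1/\epsilon)\qquad\text{whenever }K\ge4/\epsilon.\tag{7}$$

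To see that this suffices, write $\Lambda=\log\frac1{1-2p}\ge2p$. Since $q^2\ge1-2p$, we have $\log(1/\epsilon)\ge\Lambda/2$. So (2) and (7) give
$$q^{-K}I^*\ge\phi_0+c_1p\Lambda/8.$$
If the constant $C$ in the theorem is large, then $q^K\le p^C\le\min(1/2,c_1p/16)$. By (4), $q^{-K}I_G$ is then at most $\phi_0+c_1p\Lambda/16$, and also at most $2p$. Hence $I^*-I_G\ge c_1\Lambda I_G/32$, as required.

### A. Frequencies Away from One Half

We show that $\mathcal E\ge cr\epsilon^2$ for every scheme. As $\log(1/\epsilon)\le r/\epsilon$, this proves (7) when $\epsilon$ is at least any fixed $\epsilon_0>0$.

Suppose some weight is not an integer, and let $y$ be the smallest such weight. Then $f_y\ge r$ and $f_{y-1}=0$, so $\mathcal E\ge r$. We may therefore assume that the weights are integers. Let $m_k$ of them equal $k$.

If $r\ge0.6$, then $f_1=m_1r$ is either at most $r$ or at least $1.2$. The term $y=1$ gives $\mathcal E\ge\min(\epsilon^2,1/30)$.

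Now let $r<0.6$. Put $n=\lceil6/r\rceil\le7/r$, $g_j=f_j-f_{j-1}$, and $g=\sum_{j=1}^ng_jx^j$. If $\|g\|_1\ge1/2$, let $j_0$ be the first index with $\sum_{j=1}^{j_0}|g_j|\ge1/2$. For $j\le j_0$ we have $f_{j-1}\le3/2$, so Cauchy–Schwarz gives
$$\mathcal E\ge\sum_{j=1}^{j_0}\frac{g_j^2}{3/2+|g_j|}\ge\frac{1/4}{3n/2+1/2}\ge\frac r{56}.$$

In the remaining case $\|g\|_1<1/2$, and so $\mathcal E\ge\frac23\|g\|_2^2$. The series $h=\log(1+g)$ satisfies $\|h\|_2\le2\|g\|_2$ and agrees with $\log((1-x)F)$ up to degree $n$. For odd $k\le n$, this gives
$$h_k+\frac1k=\sum_{t\mid k}\frac{r^t}t\,m_{k/t}\ \ge\ rm_k.\tag{8}$$
Take an odd $k\in[2/r,n]$. If $m_k\ge1$, then $h_k\ge1/k$. If $m_k=0$, apply (8) to each $k/t$ and use $r^2+r^4+\cdots\le9/16$ to get
$$h_k+\frac1k\le\sum_{t\mid k,\ t\ge3}\frac{r^{t-1}}t\Big(h_{k/t}+\frac tk\Big)\le\frac9{16k}+\sum_{t\mid k,\ t\ge3}r^{t-1}|h_{k/t}|.$$
In both cases,
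$$\sum_{t\mid k}r^{t-1}|h_{k/t}|\ge\frac7{16k}\ge\frac r{16}.$$
There are at least $1/r$ such $k$. Minkowski's inequality now yields $\frac{25}{16}\|h\|_2\ge\sqrt r/16$, and hence $\mathcal E\ge r/3750$.

### B. Frequencies Near One Half

Let $\epsilon$ be smaller than a sufficiently small absolute constant $\epsilon_0$. Put
$$B=\lfloor\epsilon^{-1/6}\rfloor,\qquad n=B^2,\qquad k=4n^2.$$
Then $k\le K$ and $k\epsilon(B+1)\le1/2$. To prove (7), it suffices to derive a contradiction from
$$1+\mathcal E<\tfrac14\log B.\tag{9}$$

Sort the weights increasingly and let $T=\alpha_1+\dots+\alpha_k$. Let $N_y$ be the number of sets $S$ with $\alpha(S)=y$. A set with sum at most $T$ has at most $k$ elements, so
$$(1-k\epsilon)N_y\le f_y\le N_y\qquad(y\le T).\tag{10}$$

*Step 1: $N_y\le B$ for all $y\le T$.* Otherwise, take the least $y$ with $N_y>B$ and follow the sequence $\dots,N_{y-2},N_{y-1},N_y$, which starts at zero. Consider an upward step from $a$ to $b$. Since $a\le B$, (10) shows that the corresponding increment of $f$ is at least $(1-k\epsilon)b-a\ge(b-a)/2$. As $a$ and $b$ are integers, the step contributes at least
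$$\frac{(b-a)^2}{4b}\ge\frac{b-a}{4(a+1)}\ge\frac14\log\frac{b+1}{a+1}$$
to $1+\mathcal E$. Summing over the upward steps contradicts (9).

*Step 2: the smallest subset sums involve few weights.* The subsets of $[2n]$ have sums at most $(2n/k)T=T/(2n)$. By Step 1, they give at least $4^n/B\ge2^n$ distinct sums. Let $\mathcal Y$ consist of the $2^n$ smallest distinct sums of subsets of $[K]$. Its largest element $t$ satisfies $t\le T/(2n)$.

Split $\mathcal Y$ into maximal progressions of difference one, called *runs*. The first element $y$ of a run has $f_{y-1}=0$ and $f_y\ge1/2$. Hence there are at most $2(1+\mathcal E)\le B$ runs.

Suppose that the run starting at $y$ contains $\alpha_i$ for $2n$ different indices. The $4^n$ subsets of these indices have sums at most $2nt\le T$. Each sum has the form $uy+v$, with integers $0\le u\le2n$ and $0\le v\le2n2^n$. Step 1 then gives $4^n\le B(2n+1)^22^n$, which is false for large $B$. Every weight at most $t$ lies in some run, so the set $W=\{i:\alpha_i\le t\}$ has at most $2nB$ elements.

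*Step 3: deleting a few weights creates many jumps.* At least $2^n-B$ elements $y\in\mathcal Y$ have $y+1\in\mathcal Y$. For each of them, fix $S$ with $\alpha(S)=y$. There are at most $B$ sets with sum $y+1$. Each lies in $W$ and has an element outside $S$. Choosing one such element from each gives a nonempty set $U_y\subseteq W\setminus S$ of size at most $B$. There are at most $(2nB)^B$ possibilities for $U_y$.

Fix one possibility $U$, and let $\tilde F=\prod_{i\notin U}(1+rx^{\alpha_i})$. Whenever $U_y=U$, we have $\tilde f_y\ge1/2$ and $\tilde f_{y+1}=0$. On the other hand, division by $1+rx^a$ is multiplication by $\sum_{j\ge0}(-r)^jx^{ja}$. This series has nonnegative exponents and $\ell^1$ norm $1/\epsilon$. Therefore
$$\sum_{y\le t}(\tilde f_y-\tilde f_{y-1})^2\le\epsilon^{-2B}\sum_{y\le t}(f_y-f_{y-1})^2\le\epsilon^{-2B}B(1+\mathcal E)\le\epsilon^{-2B}B^2.$$
So at most $4B^2\epsilon^{-2B}$ values of $y$ have $U_y=U$. Since $1/\epsilon<(B+1)^6$, we obtain
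$$2^{B^2}-B\le4B^2\epsilon^{-2B}(2nB)^B=e^{O(B\log B)}.$$
This is false for large $B$, which proves (7) and Theorem 1. ∎

## VI. Multiscale Schemes

All weights in this section are integers. Lemmas 6–8 are proved in the Appendix.

### A. Proof of Theorem 3

In this subsection, constants may depend on $p$ and $\gamma$. Choose $\lambda>1$ with
$$\lambda^{-2}<\gamma,\qquad\lambda^3(p^2+q^2)<1.$$
The second condition says that $\lambda^3(1+r^2)<(1+r)^2$, and it implies $\lambda<1.26$. Choose $A\ge2$ such that
$$(1+r^2)\big[A^{-1}+(1+10A^{-1/3})^2\big]<(1+r)^2\lambda^{-3}.\tag{11}$$
Put $C_1=8/(\lambda-1)$, $\delta=1/(4AC_1^2)$ and $w=\lceil5/\delta\rceil\ge16$. Finally, choose a positive integer $T$ with $\lambda^{-2}<\gamma^{1+w/T}$.

*The scheme.* Start with $F_0=1$. Step $k\ge0$ turns $F_k$ into $F_{k+1}$ as follows.

1. If $T$ divides $k$, add $w$ weights equal to $\lceil4\lambda^k/w\rceil$.
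2. Add the weight in $[n,3n)$, where $n=\lceil\lambda^k\rceil$, that minimizes the resulting value of $D$.

Let $K_k$ be the number of weights in $F_k$, and let $R_k$ be their sum. Let $\mu_k=F_k/F_k(1)$, viewed also as a pmf. The leakage of this scheme is $J(\mu_k)$.

*Smoothness.* We claim that
$$\|(1-x)\mu_k\|_2^2\le A\lambda^{-3k}.\tag{12}$$
This holds for $k=0$. The first part of step $k$ convolves with a pmf, so it cannot increase the left side. For the second part, apply Lemma 6 to the current polynomial $F$, with $d=1$ and $\sigma=F(1)^2\lambda^{-3k}\ge1$. By (11), this gives (12) for $k+1$.

*A lower bound on the pmf.* We have $R_k\le7\lambda^k/(\lambda-1)+(w+3)k$, so $R_k+1\le C_1\lambda^k$ for large $k$. Let $h$ be a large multiple of $T$. Some value of $\mu_h$ is at least $1/(C_1\lambda^h)$. By (6) and (12), $\mu_h\ge1/(2C_1\lambda^h)$ on an interval of at least $\delta\lambda^h$ integers inside $[0,R_h]$.

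If a pmf is at least $\beta$ on an interval of at least $a$ integers, then adding the weight $a$ gives a pmf that is at least $p\beta$ on that interval extended to the right by $a$. This observation applies to every weight from step $h$ onward:

- The first $w$ weights are at most $\delta\lambda^h$, and they extend the interval to at least $4\lambda^h$ integers.
- If the interval has at least $3.5\lambda^k$ integers during step $k$, it is long enough for every weight of that step. The last weight extends it to at least $4.5\lambda^k\ge3.5\lambda^{k+1}$ integers.

It follows that, for all $k>h$,
$$\mu_k(j)\ge\frac{p^{K_k-K_h}}{2C_1\lambda^h}\qquad\text{for }R_h\le j\le R_k-R_h.\tag{13}$$

*The leakage.* Let $k$ be large and put $t=4\lambda^k/w$. Take the largest multiple $h$ of $T$ with $C_1\lambda^h\le t$. Then $k-h$ is positive and bounded, and $R_h\le t-1$. By (13), $\mu_{k+1}\ge c\lambda^{-k}$ on $[t-1,R_{k+1}-t+1]$. So (2) and (12) give
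$$\sum_{t\le j\le R_{k+1}-t+1}\ell_j(\mu_{k+1})\le C\lambda^{-2k}.$$
Step $k$ adds $v=K_{k+1}-K_k$ weights, all at least $t$. For $j<t$ we therefore have
$$\mu_{k+1}(j)=q^v\mu_k(j),\qquad\mu_{k+1}(R_{k+1}-j)=p^v\mu_k(R_k-j).$$
Thus each remaining term of $J(\mu_{k+1})$ is $q^v$ or $p^v$ times a term of $J(\mu_k)$. No term is used twice, because $R_k\ge\lambda^{k-1}\ge2t$. Since $p\le q\le\gamma$,
$$\gamma^{-K_{k+1}}J(\mu_{k+1})\le\gamma^{-K_k}J(\mu_k)+C\gamma^{-K_{k+1}}\lambda^{-2k}.$$
The last terms are summable, because $K_k\le(1+w/T)k+w$. For the finitely many small $k$ we have $J(\mu_k)\le\log2$. Hence $J(\mu_k)\le C\gamma^{K_k}$ for all $k$.

Consecutive values of $K_k$ differ by at most $w+1$, so monotonicity of $I^*$ gives the bound for every $K$. The parameters $\lambda,A,w,T$ remain valid in a neighborhood of $(p,\gamma)$, and all the estimates are uniform there. ∎

### B. A Scheme for Rare Alleles

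To obtain a ratio close to one, we imitate geometric noise at small scales and only then begin to smooth.

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Let $n_0$ and $B$ be integers with $C_0\le n_0\le1/(10r)$ and $2\le B\le1/(C_0p)$, and suppose that $q^{-K}\ge C_0n_0$. Then, for some $L$ with $3.2^L\ge q^{-K}/(6n_0)$,*
$$q^{-K}I^*(K,p)\le\phi_0+Cp\Big[\frac1{n_0}+C_B\,0.8^L+e^{-B}(1+2^{-L}n_0)\Big].$$

*Proof:* By taking $C_0$ large, we may assume that $p$ is small and $n_0$ is large.

*The scheme.* Let $F_0$ be the polynomial of Lemma 8, and let $K_0$ be its number of weights. Call an integer $d$ *admissible* if $3\le(1+r)^d\le3.2$. Such a $d$ satisfies $1\le rd\le2$. For small $p$, the admissible integers form an interval $[d_-,d_+]$ with $d_+\ge1.05d_-$. So every integer at least $20d_-$ is a sum of admissible integers. Since
$$(1+r)^{K-K_0}=q^{-K}/F_0(1)\ge q^{-K}/(6n_0)\ge C_0/6,$$
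we can write $K-K_0=d_0+\dots+d_{L-1}$ with admissible $d_k$, and $L$ satisfies the stated bound.

Put $n_k=2^kn_0$. Stage $k$ forms $F_{k+1}$ from $F_k$ by adding the weights given by Lemma 6 with $n=n_k$ and $d=d_k$. Let $M_k=F_k(1)/n_k$ and $\sigma_k=M_k^2/n_k$. Then
$$1\le M_0\le6,\qquad1.5\le M_{k+1}/M_k\le1.6,\qquad\sigma_{k+1}\ge\tfrac98\sigma_k,\qquad\sigma_0\ge10r.$$
For a large absolute constant $A$, we have
$$D(F_k)\le A\sigma_k.\tag{14}$$
Indeed, Lemma 8 gives this for $k=0$. Lemma 6 then gives, inductively,
$$D(F_{k+1})\le e^{2r}-1+e^{2r}(1+10A^{-1/3})^2A\sigma_k\le\tfrac98A\sigma_k.$$

*A lower bound on the coefficients.* Write $f^{(k)}_j$ for the coefficients of $F_k$, which are nondecreasing in $k$. We claim that, for any integer $B\ge2$ with $Bp$ below a small absolute constant,
$$f^{(k)}_j\ge c_BM_k\qquad\text{for }1\le k\le L,\quad n_k\le j\le Bn_k.\tag{15}$$

The pmf $F_k/F_k(1)$ has mean at most $2n_0+\sum_{i<k}6n_i\le6n_k$. By Markov's inequality, $f^{(k)}_s\ge M_k/26$ for some $s\le12n_k$. Apply this at stage $k-5$, or use $f_0^{(k)}=1$ if $k<5$. We find $s\le n_k/2$ with $f^{(k)}_s\ge cM_k$. Write $n=n_k$. By (6) and (14), the coefficients of $F_k$ are at least $cM_k$ on $[s,s+\delta n]$, for an absolute $\delta\in(0,1]$.

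Divide the weights $a_1,\dots,a_{d_k}$ of stage $k$ into $2B$ classes according to their index modulo $2B$. By their form in Lemma 6, any subinterval of $[n,3n]$ of length $\delta n/2$ contains $a_i$ for at least $\delta d_k/8-2$ consecutive indices $i$. It therefore contains at least $c/(rB)$ weights from each class.

Multiply in the classes one at a time. The polynomial of a class dominates $1+r\sum x^{a_i}$ coefficientwise, where the sum is over that class. Put $u=s+n+\delta n/2\in[n,2n]$. For $j\in[u,u+2n]$, the interval $[j-s-\delta n,j-s]$ overlaps $[n,3n]$ in length at least $\delta n/2$. So, after the first class, the coefficients are at least $c_BM_k$ on $[u,u+2n]$.

Each further class extends such an interval by $n$ to the right, using its weights in $[n,2n]$. The lower bound is multiplied by at least $c/B$ each time. After all $2B$ classes, the interval contains $[2n,2Bn]=[n_{k+1},Bn_{k+1}]$. This proves (15).

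*Leakage outside the tail.* Fix $1\le k\le L$ and $0\le i<k$. Up to degree $n_{i+1}$, the coefficients of $F_k$ equal those of $F_{\min(i+2,k)}$. By (14), their squared increments over $1\le j\le n_{i+1}$ sum to at most $C\sigma_i$.

The coefficients are at least $1/2$ on $[0,n_1]$ by Lemma 8. For $i\ge1$ they are at least $cM_i$ on $[n_i,n_{i+1}]$, by (15) with $B=2$. By (2), the $i$th of these ranges contributes at most $Cp\sigma_i/M_i\le Cp\,0.8^i/n_0$, apart from the term $j=0$. Treating $(n_k,Bn_k]$ in the same way gives
$$\sum_{j\le Bn_k}\ell_j(F_k)\le\phi_0+\frac{Cp}{n_0}+C_B\,p\,0.8^k.\tag{16}$$

*Leakage in the tail.* Let $V_k=\sum_j\ell_j(F_k)e^{j/n_k}$. Lemmas 7 and 8 give $V_0\le Cpn_0$. At $x=e^{1/n_k}$, the polynomial added in stage $k$ is at most $C_2:=\exp(2e^3)$. By (3),
$$\sum_j\ell_j(F_{k+1})e^{j/n_k}\le C_2V_k.$$
Fix an absolute integer $B_0$ with $C_2e^{-B_0}\le1/2$. For $j>B_0n_{k+1}$ we have $e^{j/n_{k+1}}\le e^{-B_0}e^{j/n_k}$. For the other $j$ we use (16) with $B=B_0$. This yields $V_{k+1}\le Cp+V_k/2$, and hence $V_L\le Cp(1+2^{-L}n_0)$.

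The terms of $J(F_L)$ with $j>Bn_L$ sum to at most $e^{-B}V_L$. Adding (16) with $k=L$ completes the proof. ∎

### C. Proof of Theorem 2

We begin with (c). Consider any sequence of pairs $(K,p)$ with $p\to0$. Passing to a subsequence, assume that $Kp\to\Lambda\in[0,\infty]$. By (1), it is enough to show that $\limsup I^*/I_G\le1$.

*Case $\Lambda=0$.* Let all weights equal one. Then $Y$ is binomial and $\Pr(X=1\mid Y=y)=y/(K+1)$. By (5), the excess $I(X;Y)-I_G$ equals $\Pr(Y>0)I(X;Y\mid Y>0)$. Mutual information is at most the average divergence of the posterior from any fixed distribution. Take that distribution to be $\mathrm{Ber}(1/(K+1))$, and bound divergence by $\chi^2$-divergence. We get
$$I(X;Y)-I_G\le\sum_{y\ge1}\Pr(Y=y)\frac{(y-1)^2}K\le\frac{\mathbb E[Y(Y-1)]}K=(K+1)p^2.$$
This is $o(I_G)$, because $I_G\ge pq^{K+1}$.

*Case $0<\Lambda<\infty$.* Let $\rho=1-e^{-\Lambda}$, and use $m_i=\lfloor K\rho^i/(i\Lambda)\rfloor$ weights equal to $i$, for each $i\ge1$. Since $\sum_i\rho^i/i=\Lambda$, their number $K'$ is at most $K$. Fatou's lemma gives $pK'\to\Lambda$, so $q^{K'}/q^K\to1$.

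As $rm_i\to\rho^i/i$, the polynomial $F$ converges coefficientwise to $\exp(\sum_i\rho^ix^i/i)=1/(1-\rho x)$. Also, locally uniformly for $a,b>0$,
$$\phi(a,b)/p\to\psi(a,b):=b\log(b/a)-b+a.$$
Fix $1<z<\min(e,1/\rho)$. Then $F(z)\le(1-\rho z)^{-rK/\Lambda}$ is bounded, so Lemma 7 gives $\ell_j(F)/p=O(z^{-j})$ uniformly along the sequence. By dominated convergence,
$$J(F)/p\to1+\frac{\psi(\rho,1)}{1-\rho}.$$
By (4), $q^{-K}I_G/p$ has the same limit. The claim follows from $I^*(K,p)\le q^{K'}J(F)$.

*Case $\Lambda=\infty$.* Apply Lemma 5 with $n_0$ and $B$ fixed. Then $L\to\infty$, and (4) gives $\limsup I^*/I_G\le1+C(1/n_0+e^{-B})$. Letting $n_0,B\to\infty$ finishes the proof of (c).

Now let $p_1>0$ be a small absolute constant. For $p\le p_1$, part (a) follows from (c). Part (b) follows from Lemma 5 by taking $n_0=\lfloor1/(10r)\rfloor$ and $B=\lceil\log(1/p)\rceil$, and letting $K\to\infty$.

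For $p\in[p_1,0.31]$, Theorem 3 with $\gamma=q$ and compactness give $I^*\le Cq^K$. Since $I_G\ge pq^{K+1}$, both (a) and (b) hold there after enlarging $C$. ∎

## VII. Discussion

### A. The Remaining Frequencies

The threshold $p_0$ comes from two demands on the growth rate $\lambda$ of the weights. The noise spreads quickly enough when $\lambda^2q>1$, and our smoothing argument applies when $\lambda^3(p^2+q^2)<1$. These are compatible only for $p<p_0$. We do not claim that $p_0$ is a threshold for the problem itself.

Theorem 1 shows that Theorem 2(a) cannot hold with a single constant for all $p<1/2$. It remains open whether $I^*/I_G$ stays bounded in $K$ for each fixed $p\in[p_0,1/2)$.

### B. Assumptions and Constants

We have kept the idealizations of [1]: one site, independent alleles, exact proportions and an exact measurement. Our schemes depend on $p$ and use weights that grow exponentially in $K$, so they demand increasing precision. We have not optimized the constants. In particular, the value of $c$ that our proof gives in Theorem 1 is very small.

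### C. Concluding Remarks

For fixed $p<p_0$, the number of noise individuals needed to reduce the leakage to $\eta$ is
$$\frac{\log(1/\eta)}{\log(1/(1-p))}+O_p(1)\qquad\text{as }\eta\to0.$$
For every fixed $p\le1/2$, at most $3/2+o(1)$ times this leading term suffices. For rare alleles, Theorem 2(c) and (5) show that an optimal mixture leaks, to first order, only the information carried by the presence or absence of the allele in the pool.

## References

[1] K. Mazooji, R. Dong, and I. Shomorony, "Private DNA sequencing: Hiding information in discrete noise," arXiv:2101.12124.

[2] A. Gholami, M. A. Maddah-Ali, and S. A. Motahari, "Private shotgun DNA sequencing," arXiv:1811.10693.

[3] A. Gholami, M. A. Maddah-Ali, and S. A. Motahari, "Private shotgun DNA sequencing: A structured approach," arXiv:1904.00800.

[4] J.-P. Kahane and R. Salem, "Sur la convolution d'une infinité de distributions de Bernoulli," *Colloq. Math.*, vol. 6, 1958.

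[5] Y. Peres, K. Simon, and B. Solomyak, "Absolute continuity for random iterated function systems with overlaps," arXiv:math/0502200.

[6] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.

[7] R. Arratia, A. D. Barbour, and S. Tavaré, *Logarithmic Combinatorial Structures: A Probabilistic Approach*. European Mathematical Society, 2003.

[8] E. McKenzie, "Autoregressive moving-average processes with negative-binomial and geometric marginal distributions," *Adv. Appl. Probab.*, vol. 18, 1986.

[9] D. P. Gaver and P. A. W. Lewis, "First-order autoregressive gamma sequences and point processes," *Adv. Appl. Probab.*, vol. 12, 1980.

[10] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," in *EUROCRYPT*, 2006.

## Appendix

### A. Proof of Proposition 4

For (a), let $Y'$ record whether $Y$ takes its minimum value, its maximum value, or neither. The first two outcomes determine $X$. The third has probability $\theta$, and it occurs together with $X=1$ with probability $p-p^{K+1}$. The middle expression in (a) is therefore $I(X;Y')$, which is at most $I(X;Y)$. Given $Y>0$, the variable $X$ is nonconstant but is determined when $Y$ is maximal. So $I(X;Y'\mid Y>0)>0$, and (5) gives the strict inequality.

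For (b), put $\rho_i=1-q^i$, and take independent weights with $\Pr(\alpha_i=a)=q^i\rho_i^{a-1}$ for $a\ge1$. Then
$$\mathbb E\,x^{\alpha_iZ_i}=q+\frac{pq^ix}{1-\rho_ix}=q\,\frac{1-\rho_{i-1}x}{1-\rho_ix}.$$
The product over $i\in[K]$ telescopes to $q^K/(1-\rho_Kx)$, the generating function of $G$. ∎

### B. Auxiliary Lemmas

In Lemmas 6 and 7, $F$ is the polynomial of a scheme with integer weights.

**Lemma 6.** *Let $n,d$ be positive integers with $rd\le2$. Suppose that $\sigma\ge F(1)^2/n^3$ and $D(F)\le A\sigma$. Then there are $u_1,\dots,u_d\in[0,1)$ such that the weights*
$$a_i=n+\lfloor2n(i-1+u_i)/d\rfloor\in[n,3n)$$
*satisfy*
$$1+D\Big(F\prod_{i=1}^d(1+rx^{a_i})\Big)\le(1+r^2)^d\big[1+(1+10A^{-1/3})^2A\sigma\big].$$

*Proof:* Choose the $u_i$ independently and uniformly. The average of the laws of the $a_i$ is uniform on $\{n,\dots,3n-1\}$, with generating function
$$\nu(x)=\frac{x^n-x^{3n}}{2n(1-x)}.$$
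Let $\tau=rd/(1+r^2)\le2$. For $|x|=1$, the inequality $1+t\le e^t$ gives
$$\mathbb E\prod_i|1+rx^{a_i}|^2=\prod_i\big(1+r^2+2r\operatorname{Re}\mathbb E\,x^{a_i}\big)\le(1+r^2)^d\,|e^{\tau\nu(x)}|^2.$$
By Parseval's identity, the expectation of the left side in the lemma is at most
$$(1+r^2)^d\|(1-x)Fe^{\tau\nu}\|_2^2=(1+r^2)^d\big[1+\|(1-x)Fe^{\tau\nu}-1\|_2^2\big].$$
We have $\|(1-x)\nu\|_1=1/n$ and $\|(e^{\tau\nu}-1)/\nu\|_1=e^\tau-1$. Hence
$$\|(1-x)Fe^{\tau\nu}-1\|_2\le\sqrt{D(F)}+(e^2-1)\|F\|_2/n.$$
Summing (6) gives $F(1)\ge f_s^3/(8D(F))$ for every $s$. Thus
$$\|F\|_2^2\le F(1)\max_sf_s\le2F(1)^{4/3}D(F)^{1/3},$$
and so $\|F\|_2/n\le\sqrt2A^{-1/3}\sqrt{A\sigma}$. Since $\sqrt2(e^2-1)<10$, the required bound holds in expectation, and therefore for some choice of the $u_i$. ∎

**Lemma 7.** *Suppose that $m$ weights equal one, and put $\xi=(m+1)p$. For $1\le z\le e$,*
$$\sum_j\ell_j(F)z^j\le C(\xi)\,p\,F(z),$$
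*where $C(\xi)$ is bounded on compact subsets of $(0,\infty)$.*

*Proof:* Let $a$ and $b$ be the coefficients of $x^j$ and $x^{j-1}$ in $(1+rx)^m$. Put $W=\binom{m+1}jr^j\le(2\xi)^j/j!$. Then $qa+pb=qW$ and $b-a=W(j/\xi-1)$. By (2),
$$\ell_j\big((1+rx)^m\big)\le p\,\frac{(2\xi)^j}{j!}\Big(\frac j\xi-1\Big)^2.$$
Multiply by $z^j$ and sum. Then apply (3) with $P=F/(1+rx)^m$, noting that $P(z)\le F(z)$. ∎

**Lemma 8.** *Let $n_0$ be a positive integer with $n_0\le1/(10r)$, let $N=2n_0$, and put*
$$F_0(x)=\prod_{i=1}^N(1+rx^i)^{\lfloor1/(ri)\rfloor}.$$
*The coefficients of $F_0$ are at least $1/2$ in degrees $0,\dots,N$. Moreover,*
$$D(F_0)\le5/N,\qquad n_0\le F_0(1)\le6n_0,\qquad F_0(e^{1/n_0})\le Cn_0.$$

*Proof:* Let $\bar F=\exp(\sum_{i\le N}x^i/i)=\sum_j\bar f_jx^j$. Differentiation gives $j\bar f_j=\sum_{i=1}^N\bar f_{j-i}$. Subtracting consecutive identities, we get
$$j(\bar f_j-\bar f_{j-1})=-\bar f_{j-N-1}\qquad(j\ge1).$$
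So $\bar f_j=1$ for $0\le j\le N$, after which the sequence decreases to zero in steps of at most $1/N$. Consequently,
$$\|(1-x)\bar F\|_1=2,\qquad\|(1-x)\bar F-1\|_2\le N^{-1/2}.$$

Write $F_0=\bar Fe^h$ and $m_i=\lfloor1/(ri)\rfloor$. Then
$$h=\sum_{i\le N}\Big(rm_i-\frac1i\Big)x^i+\sum_{t\ge2}\frac{(-1)^{t-1}r^t}t\sum_{i\le N}m_ix^{it}.$$
This is a sum of polynomials with at most $N$ terms each. Their largest absolute coefficients add up to at most $r+\sum_{t\ge2}r^{t-1}/t\le2r$. Since $Nr\le1/5$, we have $\|h\|_1\le0.4$ and $\|h\|_2\le0.4N^{-1/2}$. Therefore
$$\|e^h-1\|_1<1/2,\qquad\|e^h-1\|_2\le0.6N^{-1/2}.$$
The first bound shows that each coefficient of $F_0$ is within $1/2$ of that of $\bar F$. This gives the claim on the coefficients and $F_0(1)\ge n_0$. The second gives $\sqrt{D(F_0)}\le(1+2\cdot0.6)N^{-1/2}$, so $D(F_0)\le5/N$.

Finally, $F_0(z)\le\bar F(z)$ for $z>0$, and $\bar F(1)\le eN\le6n_0$. For $i\le N$ we have $e^{i/n_0}\le1+e^2i/n_0$, so $\bar F(e^{1/n_0})\le e^{2e^2}\bar F(1)\le Cn_0$. ∎
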